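\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\pa}{pa}

\title{Testable Implications of Default Contagion Networks\\ under Bounded Hidden Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what the joint law of $n$ default times reveals about physical contagion when a hidden factor also moves the intensities. The factor is exogenous and may have any dynamics that keep the intensities bounded. The law, observed on a finite horizon, is assumed to have a positive density that is smooth for each order of default. Consider any hypothesis that restricts, name by name, the response to earlier defaults up to a scale factor. We show that the one-sided limits of the density at tied default times must lie in explicit closed convex cones. Conversely, a law whose limits lie in the relative interiors of these cones is generated exactly by a model obeying the hypothesis. For networks without sign restrictions the two conditions coincide: the law determines a smallest undirected graph, and every orientation of that graph generates it. If defaults can only raise intensities, some arrows can be identified, but ties of all orders matter and a smallest network need not exist. Finally, consider a non-explosive regime-switching model with countably many regimes and intensities bounded above and away from zero. Adding a finite hidden component to the chain allows its network to be reoriented at will, with the joint law of regime and defaults unchanged for all time. The intensities that we construct may vanish in some hidden states.
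\end{abstract}

\section{Introduction}

Whether defaults cluster because firms damage one another or because they share an unobserved risk is a long-standing question in credit risk. It is an instance of the problem of true and apparent contagion, which goes back at least to Feller~\cite{Feller}. Among many contributions, Jarrow and Yu~\cite{JY} let the intensity of a firm jump when a counterparty defaults; Sch\"onbucher~\cite{Sch} and Frey and Runggaldier~\cite{FR} obtain such jumps from the filtering of a hidden factor; Duffie et al.~\cite{DEHS} estimate a dynamic frailty from corporate defaults; Azizpour et al.~\cite{AGS} find contagion in a parametric model that also allows for frailty; Mori~\cite{Mori} examines identifiability from aggregated default counts; Bo, Liao and Yu~\cite{BLY} solve a risk-sensitive portfolio problem in a market with both physical and information-induced contagion, the latter caused by a hidden Markov chain with countably many states.

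This paper asks what can be learned about the physical contagion in a model such as that of \cite{BLY} when the hidden factor is unknown. In particular, do default times show who affects whom? An example shows the difficulty. Let two names have intensity $1$, and let the default of name~1 double the intensity of name~2. Compare this with a model driven by a hidden chain $J$ that starts in $0,1,2$ with probabilities $\frac14,\frac12,\frac14$ and moves $0\to1\to2$ at rate $2$. Name~2 has intensity $4\cdot\one_{\{J=2\}}$, whatever happens to name~1. Name~1 has intensity $J$ before name~2 defaults and $J/2$ afterwards. The filter stays at $(\frac14,\frac12,\frac14)$ until the first default. It then stays at $(0,\frac12,\frac12)$ if name~1 has defaulted, and at $(0,0,1)$ if name~2 has. Hence the default times have the same law in both models, although contagion runs in opposite directions.

Several earlier results are related. The closest is the timing-of-events approach of Abbring and van den Berg~\cite{AB}, from which we take the idea that a causal effect shows itself when events occur in quick succession. They obtain identification with heterogeneity that is constant in time and with the direction of the effect given in advance. Shalizi and Thomas~\cite{ST} show that contagion and homophily are generically confounded. Mogensen and Hansen~\cite{MH} classify local independence graphs with latent processes by the independences that they imply. For Hawkes processes, Jung and Lee~\cite{JL} study spurious cross-excitation caused by a common signal, and \cite{HC} examines when a Hawkes process is a Cox process. For static causal models, Pearl~\cite{Pearl} finds inequality constraints that survive a latent variable, and Evans~\cite{Evans} determines the equality constraints in the discrete case. We know of no published description of all the constraints, equalities and inequalities, that a contagion network imposes on default times under an unrestricted dynamic factor.

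Our contribution has three parts. In the first two, the horizon is finite, the hidden factor is exogenous, the intensities are bounded, and the observed density is positive and smooth for each order of default.
\begin{itemize}
\item[(i)] A \emph{mechanism} specifies for each name a set of allowed responses to earlier defaults, up to scale. Theorem~\ref{thm:main} shows that its testable implications are located at tied default times. At each tie, the one-sided limits of the density must belong to an explicit closed convex cone. If they always belong to its relative interior, the law is generated exactly by a model with this mechanism. The cone conditions therefore describe the closure of the set of attainable densities, although they do not decide individual laws on its boundary. The main difficulty is that the usual normalization of a path weight, by a Doob transform, creates new links between names. We overcome it with a hidden chain that performs the normalization and only rescales the intensities.

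\item[(ii)] For networks without sign restrictions there are no boundary cases. Theorem~\ref{thm:network} states that a directed network can generate the law if and only if it joins, in either direction, each pair across whose diagonal the density jumps. The direction of contagion is thus never identified. If defaults can only raise intensities, the cones are polyhedral and the sign of a jump forces an arrow (Theorem~\ref{thm:exciting}). Even then, a network may fail only at ties of all $n$ names, and there may be several minimal networks (Proposition~\ref{prop:star}).

\item[(iii)] The reversal does not require an exotic factor. For the default model of \cite{BLY}, with a non-explosive chain and intensities bounded above and away from zero, Theorem~\ref{thm:markov} realizes any reorientation by a time-homogeneous chain with one additional finite component. The joint law of regime and defaults is preserved on $[0,\infty)$. Unlike those of \cite{BLY}, the new intensities may vanish. Prices do reveal directions if expected returns are assumed not to react to defaults (Proposition~\ref{prop:prices}).
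\end{itemize}

Section~\ref{sec:model} describes the models and the observations. Section~\ref{sec:ties} states the main theorem and proves its necessary condition. Section~\ref{sec:construction} constructs the hidden factor. Section~\ref{sec:networks} applies the theorem to networks, and Section~\ref{sec:market} treats the regime-switching market. One auxiliary proof is given in Appendix~\ref{app}.

\section{The model}\label{sec:model}

We consider names $[n]=\{1,\ldots,n\}$ on a horizon $T<\infty$. A default state is a set $z\subseteq[n]$, and $z^i:=z\cup\{i\}$. The setting has three components.
\begin{itemize}
\item \emph{Hidden factor and defaults.} A \emph{model} is a family of jointly measurable nonnegative processes $(\lambda_i(u,z))_{u\le T}$, $i\notin z$, bounded by a deterministic constant. Given the whole family, the default process $H$ is a Markov chain that starts at $\emptyset$ and jumps from $z$ to $z^i$ at rate $\lambda_i(u,z)$. The default time of name $i$ is $\tau_i$. The randomness of $\lambda$ is the hidden factor. In \cite{BLY}, $\lambda_i(u,z)=\lambda_i(I(u),z)$ for a Markov chain $I$.

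\item \emph{Contagion mechanism.} A \emph{response} of name $i$ is a strictly positive function $c_i$ on the subsets of $[n]\setminus\{i\}$. A \emph{mechanism} is a product $\cC=\cC_1\times\cdots\times\cC_n$ of nonempty sets of responses. A model is a \emph{$\cC$-model} if each $\lambda_i(u,\cdot)$ always belongs to the closed convex cone generated by $\cC_i$.

For a directed graph $G$ on $[n]$ without loops, put $\pa(i):=\{j:j\to i\}$. The mechanism $\cC^G$ allows all responses $c_i$ that depend only on $z\cap\pa(i)$. The \emph{exciting} mechanism $\cC^{G,+}$ allows those that are also nondecreasing in $z$. Two names are \emph{joined} in $G$ if there is an arrow between them in at least one direction.

\item \emph{Observations.} A history is a point $t=(t_i)_{i\in z}\in[0,T]^z$, where $z$ is the set of names that default by time $T$. The space $\X$ of histories is the disjoint union of these cubes. Each carries Lebesgue measure, and the cube with $z=\emptyset$ is a point of unit mass. We write $z_u:=\{i\in z:t_i\le u\}$. For an ordering $\sigma=(i_1,\ldots,i_r)$ of $z$, let $\sigma_{<i}$ be the set of names before $i$, and define the \emph{chamber}
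\[
\Delta_\sigma:=\{t\in[0,T]^z:\ t_{i_1}\le\cdots\le t_{i_r}\}.
\]
\end{itemize}
In any model, the history has a density that is given a.e.\ on $\Delta_\sigma$ by
\begin{equation}\label{eq:density}
F_\sigma(t):=\E\Big[\Gamma(t)\prod_{i\in z}\lambda_i(t_i,\sigma_{<i})\Big],\qquad
\Gamma(t):=\exp\Big(-\int_0^T\sum_{i\notin z_u}\lambda_i(u,z_u)\,du\Big).
\end{equation}

\begin{definition}
A probability law $P$ on $\X$ is \emph{compatible} with $\cC$ if it is the law of the history in some $\cC$-model.
\end{definition}

In Sections~\ref{sec:ties}--\ref{sec:networks}, the observed law is subject to the following assumption.
\begin{itemize}
\item[({\bf R})] $P$ has a density $f$ that agrees a.e.\ on each closed chamber $\Delta_\sigma$ with a strictly positive $C^\infty$ function $f_\sigma$.
\end{itemize}
This holds if the intensities in the filtration of $H$ are positive and smooth in time and in the ordered past default times. It also holds in the model of \cite{BLY} when the generator $Q$ of $I$ is bounded and the intensities are positive and bounded. Indeed, let $p$ be the initial law of $I$, and put $D_i(z):=\mathrm{diag}(\lambda_i(\cdot,z))$ and $A_z:=Q-\sum_{i\notin z}D_i(z)$. Then
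\[
f_\sigma(t)=p\,e^{t_{i_1}A_\emptyset}D_{i_1}(\emptyset)\,e^{(t_{i_2}-t_{i_1})A_{\{i_1\}}}D_{i_2}(\{i_1\})\cdots e^{(T-t_{i_r})A_z}\one .
\]
No smoothness is required of the models that compete to explain $P$.

\section{Densities at tied default times}\label{sec:ties}

This section formulates the constraints that a mechanism places on the density. For $t\in\X$, let $\Sigma(t):=\{\sigma:t\in\Delta_\sigma\}$. This set has more than one element exactly when some coordinates of $t$ are tied. Ties have probability zero, but $P$ determines the vector of one-sided limits
\[
\mathbf f(t):=(f_\sigma(t))_{\sigma\in\Sigma(t)}\in\R^{\Sigma(t)}.
\]
For responses $c=(c_1,\ldots,c_n)$ and an ordering $\sigma$ of $z$, define
\begin{equation}\label{eq:w}
w_c(\sigma):=\prod_{i\in z}c_i(\sigma_{<i}).
\end{equation}
Let $K(t)$ be the cone of finite nonnegative combinations of the vectors $(w_c(\sigma))_{\sigma\in\Sigma(t)}$, $c\in\cC$. We write $\overline K(t)$ for its closure and $\ri K(t)$ for its interior relative to its linear span. Only finitely many different cones occur, and $K(t)=\R_+$ when $t$ has no ties. By Theorems 6.1 and 6.3 of \cite{Rock}, we have $\ri K(t)=\ri\overline K(t)$, and the open segment from a point of $\ri K(t)$ to a point of $\overline K(t)$ lies in $\ri K(t)$.

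The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Let $P$ satisfy {\rm({\bf R})} and let $\cC$ be any mechanism.
\begin{itemize}
\item[\rm(i)] If $P$ is compatible with $\cC$, then $\mathbf f(t)\in\overline K(t)$ for all $t\in\X$.
\item[\rm(ii)] If $\mathbf f(t)\in\ri K(t)$ for all $t\in\X$, then $P$ is compatible with $\cC$. The model can be chosen so that each $\lambda_i(u,\cdot)$ is a nonnegative multiple of an element of $\cC_i$, takes finitely many values, and changes a bounded number of times.
\item[\rm(iii)] We have $\mathbf f(t)\in\overline K(t)$ for all $t\in\X$ if and only if $f$ is a uniform limit of densities of laws that satisfy {\rm({\bf R})} and are compatible with $\cC$.
\end{itemize}
\end{theorem}

We prove (i) here, and the other two parts in the next section.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a nonempty set $z$ and an ordered partition $(y_1,\ldots,y_r)$ of it. For $x$ in $D:=\{0<x_1<\cdots<x_r<T\}$, define $t(x)$ by $t_i(x)=x_l$ for $i\in y_l$. The set $\Sigma:=\Sigma(t(x))$ and the cone $\overline K:=\overline K(t(x))$ do not depend on $x$.

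Take a $\cC$-model with law $P$. Formula \eqref{eq:density} defines $F_\sigma$ at every point of the cube. The expression \eqref{eq:w} is multilinear in $(c_i)_{i\in z}$, and $\cC$ is a product. Hence $(\prod_i\lambda_i(t_i(x),\sigma_{<i}))_{\sigma\in\Sigma}$ belongs to $\overline K$ for every outcome of the factor. As $\Gamma$ does not depend on $\sigma$, it follows that
\begin{equation}\label{eq:FinK}
(F_\sigma(t(x)))_{\sigma\in\Sigma}\in\overline K,\qquad x\in D.
\end{equation}

The points $t(x)$ may form a null set, so we still have to compare $F_\sigma$ and $f_\sigma$ there. Fix $\sigma\in\Sigma$ and a compact set $D'\subset D$. Let $O$ be the open set of $\xi\in(0,1)^z$ whose coordinates increase strictly along $\sigma$. For small $\eta>0$, we have $t(x)+\eta\xi\in\Delta_\sigma$ on $D'\times O$, and $F_\sigma=f_\sigma$ at this point for a.e.\ $(x,\xi)$. The intensities are bounded, so $\Gamma$ is Lipschitz with a deterministic constant. Therefore
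\[
|F_\sigma(t(x)+\eta\xi)-F_\sigma(t(x))|\le C\eta+C\sum_{i\in z}\E\big|\lambda_i(t_i(x)+\eta\xi_i,\sigma_{<i})-\lambda_i(t_i(x),\sigma_{<i})\big|.
\]
By continuity of translations in $L^1$ and bounded convergence, the integral of the right side over $D'\times O$ tends to zero with $\eta$. Since $f_\sigma$ is continuous, we get $F_\sigma(t(x))=f_\sigma(t(x))$ for a.e.\ $x$. By \eqref{eq:FinK} and continuity, $\mathbf f(t(x))\in\overline K$ whenever $0\le x_1<\cdots<x_r\le T$. Every nonempty history is of this form, and the condition at the empty history is trivial.
\end{proof}

\section{Construction of the hidden factor}\label{sec:construction}

This section proves the converse in two steps. We first write $f$ as a mixture of products of allowed responses. These products lack the survival factor $\Gamma$ of \eqref{eq:density}. We then show that each of them is nevertheless proportional to the density of a $\cC$-model.

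\subsection{Decomposition of the density}

Call a function on $\X$ \emph{seamless} if it is continuous on each cube and $C^\infty$ on each closed chamber. Regard $w_c$ as a function on the finite set of all orderings of all subsets of $[n]$. Fix $c^1,\ldots,c^m\in\cC$ such that every $w_c$, $c\in\cC$, is a linear combination of $w_{c^1},\ldots,w_{c^m}$.

\begin{lemma}\label{lem:select}
Let {\rm({\bf R})} hold and let $\mathbf f(t)\in\ri K(t)$ for all $t$. There are $c^1,\ldots,c^N\in\cC$ and strictly positive seamless functions $g_1,\ldots,g_N$ such that
\begin{equation}\label{eq:select}
f_\sigma(t)=\sum_{s=1}^Ng_s(t)\,w_{c^s}(\sigma),\qquad t\in\X,\ \sigma\in\Sigma(t).
\end{equation}
\end{lemma}

\begin{proof}
We first find a seamless solution $g^*:\X\to\R^m$ without sign constraints. The chambers triangulate each cube, and we define $g^*$ on the faces of this triangulation by induction on their dimension. For a face $F$, let $\Sigma_F:=\{\sigma:F\subseteq\Delta_\sigma\}$, which equals $\Sigma(t)$ in the relative interior of $F$. Define the linear map
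\[
\Pi_F:\R^m\to\R^{\Sigma_F},\qquad (\Pi_F\gamma)_\sigma:=\sum_{s\le m}\gamma_sw_{c^s}(\sigma),
\]
and let $\Pi_F^+$ be a linear right inverse on its range. By hypothesis and continuity, the smooth map $f_F:=(f_\sigma)_{\sigma\in\Sigma_F}$ on $F$ takes values in this range.

Suppose that $g^*$ is defined on $\partial F$, is smooth on each proper face, and solves \eqref{eq:select} there. It has a smooth extension $\bar g$ to $F$. Indeed, near a boundary point there are affine coordinates in which $F=\{x_1,\ldots,x_r\ge0\}$. If $x^J$ denotes $x$ with the coordinates in $J$ set to zero, then
\[
\sum_{\emptyset\ne J\subseteq[r]}(-1)^{|J|+1}g^*(x^J)
\]
is a smooth local extension. A partition of unity glues these extensions, with the zero function used near interior points and when $F$ is a vertex. Now set
\[
g^*:=\bar g+\Pi_F^+(f_F-\Pi_F\bar g)\quad\text{on }F.
\]
The correction vanishes on $\partial F$ because $\Sigma_F\subseteq\Sigma(t)$ there. Moreover $\Pi_Fg^*=f_F$, which completes the induction.

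We next obtain positivity. Fix $t^0\in\X$. Since $\mathbf f(t^0)\in\ri K(t^0)$, it remains in $K(t^0)$ after a small positive multiple of $\sum_{s\le m}w_{c^s}$ is subtracted. Thus $\mathbf f(t^0)=\sum_c\gamma(c)w_c$ on $\Sigma(t^0)$, where $\gamma\ge0$ has finite support in $\cC$ and is strictly positive at $c^1,\ldots,c^m$. Extend $g^*$ by zero to the other indices. For $t$ near $t^0$ we have $\Sigma(t)\subseteq\Sigma(t^0)$, so the coefficients
\[
\gamma+g^*(t)-g^*(t^0)
\]
solve \eqref{eq:select}. Near $t^0$ they are nonnegative, and strictly positive at $c^1,\ldots,c^m$. By compactness, a finite smooth partition of unity gives a seamless solution $(g_s)_{s\le N}$ on $\X$ with these sign properties. Finally, add a small constant to each $g_s$ with $s>m$. Each such $w_{c^s}$ is a linear combination of the first $m$, so the addition can be offset by small constant changes of $g_1,\ldots,g_m$.
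\end{proof}

All jumps of $f$ are now carried by the factors $w_{c^s}$. The next lemma, proved in Appendix~\ref{app}, separates the variables in the coefficients.

\begin{lemma}\label{lem:product}
Let $g$ be strictly positive and seamless. There are a random function $\psi$ of $z$ and random step functions $\phi_1,\ldots,\phi_n$ on $[0,T]$ such that
\[
g(t)=\E\Big[\psi(z)\prod_{i\in z}\phi_i(t_i)\Big],\qquad t\in[0,T]^z,\ z\subseteq[n].
\]
They take values in a fixed finite subset of $(0,\infty)$, and the number of steps is bounded.
\end{lemma}

\subsection{Normalization by a hidden chain}

We are led to weights $\psi(z)\prod_{i\in z}\ell_i(t_i,\sigma_{<i})$, in which $\ell_i(u,\cdot)$ is a multiple of an allowed response. After division by its mass, such a weight is the law of a Markov chain with rates $\ell_i(u,z)U(u,z^i)/U(u,z)$, where $U$ solves a backward equation. The ratio generally depends on names other than the parents of $i$, so this chain need not be a $\cC$-model. We shall produce the ratio by filtering instead.

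Our device is an intertwining of generators, as in Rogers and Pitman~\cite{RP} and in the set-valued duals of Diaconis and Fill~\cite{DF}. The hidden state is the set $\alpha$ of names that are currently able to default. For positive constants $M_0,\ldots,M_n$, define
\[
a_i(\alpha):=M_{|\alpha|}\one_{\{i\in\alpha\}},\qquad
\Theta(z,\alpha):=M_{|\alpha|}^{-|\alpha\setminus z|}\one_{\{z\subseteq\alpha\}}.
\]
The matrix $\Theta$ is triangular for inclusion and has unit diagonal. It satisfies
\begin{equation}\label{eq:shift}
\Theta(z^i,\alpha)=a_i(\alpha)\Theta(z,\alpha),\qquad i\notin z.
\end{equation}
Given numbers $\ell_i(z)$ and $V(z)$, put
\begin{equation}\label{eq:G}
(\cG U)(z):=\sum_{i\notin z}\ell_i(z)U(z^i)-V(z)U(z),\qquad B:=\Theta^{-1}\cG\Theta.
\end{equation}
It follows from \eqref{eq:shift} that
\begin{equation}\label{eq:inter}
(\Theta B)(z,\alpha)=\big(L(z,\alpha)-V(z)\big)\Theta(z,\alpha),\qquad L(z,\alpha):=\sum_{i\notin z}a_i(\alpha)\ell_i(z).
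\end{equation}

\begin{lemma}\label{lem:inter}
For each $b\ge1$, the constants $M_r$ can be chosen, depending only on $n$ and $b$, with the following properties.
\begin{itemize}
\item[\rm(i)] If $U$ takes values in $[1/b,b]$, then $\Theta^{-1}U$ takes values in $[1/(2b),2b]$.
\item[\rm(ii)] If $1/b\le\ell_i\le b$ and $0\le V\le b$, then $B(\alpha,\alpha)=-V(\alpha)$, $B(\beta,\alpha)>0$ for $\beta\subsetneq\alpha$, and all other entries of $B$ vanish.
\end{itemize}
\end{lemma}

\begin{proof}
As $\min_rM_r\to\infty$, the matrix $\Theta$ tends to the identity. Hence (i) holds once all $M_r$ exceed a threshold, which we take to be at least $2b^2$. The diagonal and the zero entries of $B$ follow from triangularity. For fixed $\alpha$, equation \eqref{eq:inter} then reads
\begin{equation}\label{eq:column}
\sum_{\beta\subsetneq\alpha}\Theta(z,\beta)B(\beta,\alpha)=\big(L(z,\alpha)-V(z)+V(\alpha)\big)\Theta(z,\alpha),\qquad z\subsetneq\alpha.
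\end{equation}
Here $L(z,\alpha)\ge M_{|\alpha|}/b\ge2b$. The right side therefore lies between two positive constants that depend only on $n$, $b$ and $M_{|\alpha|}$. The matrix on the left involves only the $M_r$ with $r<|\alpha|$, and it tends to the identity as these tend to infinity. Thus, once $M_{|\alpha|}$ is fixed, the solution of \eqref{eq:column} is positive as soon as all $M_r$ with $r<|\alpha|$ exceed a further threshold. It remains to choose $M_n,M_{n-1},\ldots,M_0$ in this order, each above all the thresholds found before it.
\end{proof}

\begin{proposition}\label{prop:normal}
Let $\ell_i(u,z)$ be deterministic step functions of $u$, and let $\ell_i$ and $\psi$ take values in $[1/b,b]$. There are a constant $Z>0$ and an increasing set-valued Markov chain $(\alpha_u)_{u\le T}$ such that the model
\[
\lambda_i(u,z):=a_i(\alpha_u)\,\ell_i(u,z)
\]
has density $Z^{-1}\psi(z)\prod_{i\in z}\ell_i(t_i,\sigma_{<i})$ on $\Delta_\sigma$.
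\end{proposition}

\begin{proof}
Let $B_u$ and $L_u$ be given by \eqref{eq:G} and \eqref{eq:inter} with $\ell_i(u,\cdot)$ and $V=0$. Solve $\dot h_u=-B_uh_u$ with $h_T=\Theta^{-1}\psi$. Lemma~\ref{lem:inter} gives $h_u\ge h_T>0$. Let the chain have initial law $Z^{-1}\Theta(\emptyset,\alpha)h_0(\alpha)$, where $Z$ is the normalizing constant. Let it jump from $\beta$ to $\alpha$ at rate $B_u(\beta,\alpha)h_u(\alpha)/h_u(\beta)$. Its total rate of leaving $\beta$ is $-\dot h_u(\beta)/h_u(\beta)$.

Fix a history $t$ in the interior of $\Delta_\sigma$. Let $\rho_u(\alpha)$ be the joint density of its restriction to $[0,u]$ and the event $\{\alpha_u=\alpha\}$. At $t_i$, this quantity is multiplied by $a_i(\alpha)\ell_i(t_i,\sigma_{<i})$. Between defaults it solves the forward equation
\[
\dot\rho_u(\alpha)=\sum_\beta\rho_u(\beta)B_u(\beta,\alpha)\frac{h_u(\alpha)}{h_u(\beta)}+\Big(\frac{\dot h_u(\alpha)}{h_u(\alpha)}-L_u(z_u,\alpha)\Big)\rho_u(\alpha).
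\]
By \eqref{eq:shift} at the defaults and \eqref{eq:inter} between them, the unique solution is
\[
\rho_u(\alpha)=Z^{-1}\Theta(z_u,\alpha)\,h_u(\alpha)\prod_{i\in z_u}\ell_i(t_i,\sigma_{<i}).
\]
Take $u=T$, sum over $\alpha$, and use $\Theta h_T=\psi$.
\end{proof}

We can now finish the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Under the hypothesis of (ii), Lemmas~\ref{lem:select} and \ref{lem:product} give a finite measure $\nu$ on triples $(s,\psi,\phi)$ such that
\[
f_\sigma(t)=\int\psi(z)\prod_{i\in z}\phi_i(t_i)c_i^s(\sigma_{<i})\,d\nu(s,\psi,\phi).
\]
Apply Proposition~\ref{prop:normal} to $\ell_i(u,z)=\phi_i(u)c_i^s(z)$, with one value of $b$ for all triples. The integrand equals $Z(s,\psi,\phi)$ times the density of a $\cC$-model. This model depends measurably on the finitely many values and jump times that describe the triple. Integration over $\X$ shows that $Z\,d\nu$ is a probability measure. Draw the triple from it, and then run the corresponding chain. The intensities $a_i(\alpha_u)\phi_i(u)c_i^s(z)$ generate $P$. They have the stated properties because the chain jumps at most $n$ times.

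For (iii), a uniform limit of compatible densities satisfies the cone conditions by (i), since the cones $\overline K(t)$ are closed. Conversely, let $f^0$ be the probability density proportional to $\sum_{s\le m}w_{c^s}(\sigma)$ on $\Delta_\sigma$. A strictly positive combination of a spanning family of $K(t)$ lies in $\ri K(t)$, so $\mathbf f^0(t)\in\ri K(t)$. If $\mathbf f(t)\in\overline K(t)$ for all $t$, then (ii) applies to $(1-\eta)f+\eta f^0$ for every $\eta\in(0,1)$.
\end{proof}

\section{Identification of the contagion network}\label{sec:networks}

We now compute the cones for network mechanisms. Suppose that $j$ immediately precedes $i$ in $\sigma$, and let $\sigma'$ be obtained by exchanging them. Each number
\[
f_\sigma(t)-f_{\sigma'}(t),\qquad t\in\Delta_\sigma\cap\Delta_{\sigma'},
\]
is called a \emph{$(j,i)$-gap}. Let $E(P)$ be the undirected graph of the pairs that have a nonzero gap.

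\subsection{Networks without sign restrictions}

Call two orderings of the same set \emph{$G$-equivalent} if they agree on the relative order of every pair joined in $G$.

\begin{lemma}\label{lem:cone}
For the mechanism $\cC^G$, the cone $\overline K(t)$ consists of the nonnegative vectors that are constant on $G$-equivalence classes. The set $\ri K(t)$ consists of the strictly positive ones.
\end{lemma}

\begin{proof}
Two orderings are $G$-equivalent if and only if they have the same sets $\sigma_{<i}\cap\pa(i)$ for all $i$, because one member of each joined pair is a parent of the other. In particular, $w_c$ is constant on classes. Fix $\sigma\in\Sigma(t)$. For $i$ in $\sigma$, let $c_i(y)=1$ if $y\cap\pa(i)=\sigma_{<i}\cap\pa(i)$, and $c_i(y)=\eta$ otherwise. As $\eta\downarrow0$, the vector $w_c$ tends to the indicator of the class of $\sigma$. This identifies $\overline K(t)$, and $\ri K(t)=\ri\overline K(t)$.
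\end{proof}

\begin{theorem}\label{thm:network}
Let $P$ satisfy {\rm({\bf R})} and let $G$ be a directed graph. Then $P$ is compatible with $\cC^G$ if and only if every pair in $E(P)$ is joined in $G$. In particular, the minimal networks that generate $P$ are exactly the $2^{|E(P)|}$ orientations of $E(P)$.
\end{theorem}

\begin{proof}
Since $f$ is strictly positive, Theorem~\ref{thm:main} and Lemma~\ref{lem:cone} show that compatibility holds if and only if each $\mathbf f(t)$ is constant on $G$-equivalence classes. This condition forces all gaps of unjoined pairs to vanish.

Conversely, suppose that these gaps vanish, and let $\sigma\ne\tilde\sigma$ be equivalent elements of $\Sigma(t)$. Some pair of consecutive names in $\sigma$ appears in the opposite order in $\tilde\sigma$. These names are tied in $t$ and are not joined. Exchanging them preserves membership of $\Sigma(t)$, the equivalence class and the value $f_\sigma(t)$. It also reduces the number of inversions relative to $\tilde\sigma$. By induction, $f_\sigma(t)=f_{\tilde\sigma}(t)$.
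\end{proof}

\begin{remark}
Rank the names in any way. By Theorem~\ref{thm:network}, every law satisfying ({\bf R}) is generated by a model in which defaults affect only names of lower rank. Without a sign restriction, default times therefore cannot establish that the failure of a given firm has any physical effect on the others. When $G$ has no arrows, the condition reduces to continuity of $f$. Its necessity then reflects a known feature of filtered intensities (see \cite{Sch,FR}): their jumps are governed by conditional covariances, which are symmetric in the two names.
\end{remark}

\subsection{Exciting networks}

In credit risk it is often assumed that a default cannot lower the intensities of the survivors. We call a model \emph{exciting} if each $\lambda_i(u,z)$ is nondecreasing in $z$.

A nonnegative nondecreasing function of $z\cap\pa(i)$ is a nonnegative combination of such functions with values in $\{0,1\}$. Each of the latter is a limit of responses in $\cC_i^{G,+}$. For the mechanism $\cC^{G,+}$, the cone $\overline K(t)$ is therefore generated by the finitely many vectors
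\begin{equation}\label{eq:generators}
\sigma\mapsto\prod_{i\in z}\chi_i(\sigma_{<i}\cap\pa(i)),\qquad \chi_i\text{ nondecreasing with values in }\{0,1\}.
\end{equation}
Thus the conditions of Theorem~\ref{thm:main} at a given tie form a finite system of linear equalities and inequalities. To make some of them explicit, let $A(t)$ be the set of arrows of $G$ whose two ends default at the same time in $t$. For $\sigma\in\Sigma(t)$, let $A_\sigma$ be the set of arrows $j\to i$ in $A(t)$ for which $j$ precedes $i$.

\begin{theorem}\label{thm:exciting}
Let $P$ satisfy {\rm({\bf R})}.
\begin{itemize}
\item[\rm(i)] $P$ is generated by an exciting model of the additive form $\lambda_i(u,z)=b_{i0}(u)+\sum_{j\in z}b_{ij}(u)$, with bounded nonnegative hidden coefficients.
\item[\rm(ii)] If some $(j,i)$-gap is positive, then every $G$ for which $P$ is compatible with $\cC^{G,+}$ contains $j\to i$. If all $(j,i)$-gaps are strictly negative, then $P$ is generated by an exciting model without this arrow.
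\item[\rm(iii)] Let $G$ have no directed cycle and at most one parent for each name. If $P$ is compatible with $\cC^{G,+}$, then for every $t$ there are unique numbers $\gamma_A(t)$, $A\subseteq A(t)$, such that
\begin{equation}\label{eq:mobius}
f_\sigma(t)=\sum_{A\subseteq A_\sigma}\gamma_A(t),\qquad\sigma\in\Sigma(t),
\end{equation}
and they are nonnegative. Conversely, if \eqref{eq:mobius} holds for all $t$ with strictly positive coefficients, then $P$ is compatible with $\cC^{G,+}$.
\end{itemize}
\end{theorem}

\begin{proof}
Say that a name \emph{waits for} a set $y$ if its factor in \eqref{eq:generators} is the indicator that all names in $y$ precede it.

(i) Let $\cC$ consist of the additive responses with a positive constant term and nonnegative coefficients. Waiting for a single name is a limit of such responses. If each name waits for its immediate predecessor in $\sigma$, we obtain the unit vector $\delta_\sigma$. Hence $\overline K(t)$ is the whole nonnegative orthant, and Theorem~\ref{thm:main}(ii) applies.

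(ii) Let $G$ contain all arrows except $j\to i$. We claim that $\overline K(t)$ is the cone of vectors $v\ge0$ such that $v_\sigma\le v_{\sigma'}$ for all $\sigma,\sigma'\in\Sigma(t)$ as in the definition of a $(j,i)$-gap. If $y=\sigma_{<j}$ and $c\in\cC^{G,+}$, then
\[
\frac{w_c(\sigma)}{w_c(\sigma')}=\frac{c_j(y)c_i(y^j)}{c_i(y)c_j(y^i)}=\frac{c_j(y)}{c_j(y^i)}\le1,
\]
which gives one inclusion. For the other, the construction in (i) yields $\delta_\sigma$ whenever $j$ does not immediately precede $i$ in $\sigma$. If it does, let both $i$ and $j$ wait for $\sigma_{<j}$, and let every other name $l$ wait for $\sigma_{<l}$. This yields the restriction of $\delta_\sigma+\delta_{\sigma'}$ to $\Sigma(t)$. The pairs $\{\sigma,\sigma'\}$ are disjoint, so these vectors generate the claimed cone. Its interior is given by the strict inequalities. Both assertions now follow from Theorem~\ref{thm:main}.

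(iii) With a single parent, a nonzero factor in \eqref{eq:generators} either equals $1$ or waits for the parent. For an arrow outside $A(t)$, it is constant on $\Sigma(t)$. Thus $\overline K(t)$ is generated by the vectors $\one_{\{A\subseteq A_\sigma\}}$, $A\subseteq A(t)$. The underlying undirected graph is a forest, and every orientation of a forest is acyclic. Hence every subset of $A(t)$ occurs as some $A_\sigma$. By M\"obius inversion, the generators are linearly independent, and Theorem~\ref{thm:main} gives the result.
\end{proof}

Part (ii) shows that individual arrows are detected by comparing pairs. The next result shows that this is not enough to test a whole exciting network.

\begin{proposition}\label{prop:star}
Let $n\ge3$ and let $G$ be the star with arrows $1\to i$, $i=2,\ldots,n$. There is a law $P$ satisfying {\rm({\bf R})} with the following properties.
\begin{itemize}
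\item[\rm(i)] For $\cC^{G,+}$, we have $\mathbf f(t)\in\ri K(t)$ unless all $n$ names are tied in $t$. Nevertheless, $P$ is not compatible with $\cC^{G,+}$.
\item[\rm(ii)] Each of the $n-1$ graphs $G\cup\{j\to1\}$, $j\ge2$, is a minimal exciting network that generates $P$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $d(\sigma)$ be the number of names after name~1 in $\sigma$, with $d(\sigma)=0$ if name~1 is absent. Up to a normalizing constant, which we omit, put
\[
f_\sigma:=2^{d(\sigma)}-\tfrac32\one_{\{d(\sigma)=n-1\}}.
\]
Let $r$ be the number of names that default strictly after name~1 in $t$, again with $r=0$ if name~1 is absent. Then $d(\sigma)=r+|A_\sigma|$. Hence \eqref{eq:mobius} holds with $\gamma_A=2^r$, except that $\gamma_{A(t)}=2^r-\frac32$ when $r+|A(t)|=n-1$. This coefficient is negative when all $n$ names are tied, and all coefficients are positive otherwise. Theorem~\ref{thm:exciting}(iii) and its proof give (i).

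Now add the arrow $j\to1$. If $1$ and $j$ are not tied, the cone is unchanged and (i) applies. If they are tied, \eqref{eq:generators} shows that the cone is generated by
\[
\one_{\{A\subseteq A_\sigma\}}\one_{\{j\in\sigma_{<1}\}}\quad\text{and}\quad\one_{\{A\subseteq A_\sigma\}}\one_{\{1\in\sigma_{<j}\}},\qquad A\subseteq A(t)\setminus\{1\to j\}.
\]
The coefficients of $\mathbf f(t)$ are $2^r$ on the first family and at least $2^{r+1}-\frac32$ on the second. They are all positive, so Theorem~\ref{thm:main}(ii) gives compatibility. Finally, $f_{(1,i)}=2>1=f_{(i,1)}$ for every $i\ge2$. By Theorem~\ref{thm:exciting}(ii), no arrow of the star can be removed, and by (i), neither can $j\to1$.
\end{proof}

\section{The regime-switching credit market}\label{sec:market}

We return to the default model of \cite{BLY}, now on $[0,\infty)$. Let $I$ be a non-explosive Markov chain on a finite or countable set $S_I$, with initial law $p$ and stable conservative generator $Q=(q_{kl})$, which may be unbounded. Given $I$, name $i$ defaults at rate $\lambda_i(I(u),H(u-))$. We assume that
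\begin{equation}\label{eq:bounds}
0<\varepsilon\le\lambda_i(k,z)\le C<\infty.
\end{equation}
The network $G_0$ of this model contains $j\to i$ if $\lambda_i(k,z^j)\ne\lambda_i(k,z)$ for some $k$ and $z$. The next theorem shows that its directions remain unidentified even if $I$ is observed, as long as a finite component of the regime may be hidden.

\begin{theorem}\label{thm:markov}
Let \eqref{eq:bounds} hold, and let $G$ be any directed graph that joins every pair joined in $G_0$. There are a finite set $S'$, a non-explosive time-homogeneous Markov chain $(\tilde I,J)$ on $S_I\times S'$, and bounded nonnegative intensities $\tilde\lambda_i(\tilde I,J,z)$ depending on $z$ only through the parents of $i$ in $G$, with the following property. If $\tilde H$ is the resulting default process, then $(\tilde I,\tilde H)$ and $(I,H)$ have the same law on $[0,\infty)$.
\end{theorem}

\begin{proof}
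We first find finitely many families $\ell^s$, with $\ell_i^s(k,\cdot)\in\cC_i^G$ bounded above and away from zero uniformly in $k$, such that
\begin{equation}\label{eq:split}
\prod_{i=1}^n\lambda_i(k_i,\sigma_{<i})=\sum_{s=1}^N\prod_{i=1}^n\ell_i^s(k_i,\sigma_{<i})
\end{equation}
for all orderings $\sigma$ of $[n]$ and all $k_1,\ldots,k_n\in S_I$. Let $\pa_0(i)$ be the parent set in $G_0$. For $y\subseteq\pa_0(i)$, put
\[
e_{i,y}(z):=\one_{\{z\cap\pa_0(i)=y\}}+\eta,\qquad
\kappa_{i,y}(k):=\lambda_i(k,y)-\frac{\eta}{1+\eta2^{|\pa_0(i)|}}\sum_{y'\subseteq\pa_0(i)}\lambda_i(k,y').
\]
Then $\lambda_i(k,z)=\sum_y\kappa_{i,y}(k)e_{i,y}(z)$, and $\varepsilon/2\le\kappa_{i,y}\le C$ for small $\eta>0$. The left side of \eqref{eq:split} is thus a finite sum of terms $w_e(\sigma)\prod_i\kappa_{i,y_i}(k_i)$, where $e=(e_{i,y_i})_i$. Each $w_e$ is strictly positive and constant on $G$-equivalence classes. By Lemma~\ref{lem:cone} at a tie of all names, it is a finite positive combination of vectors $w_c$ with $c\in\cC^G$. Absorbing the coefficients into $c_1$ and taking $\ell_i^s(k,z)=\kappa_{i,y_i}(k)c_i(z)$ gives \eqref{eq:split}.

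In the original model, all default times are finite. Define
\[
R_s(u):=\prod_{i:\,\tau_i\le u}\frac{\ell_i^s}{\lambda_i}(I(\tau_i),H(\tau_i-)),\qquad
U_s(k,z):=\E_{k,z}\Big[\prod_{i\notin z}\frac{\ell_i^s}{\lambda_i}(I(\tau_i),H(\tau_i-))\Big],
\]
where $\E_{k,z}$ refers to the initial state $(k,z)$. The functions $U_s$ are bounded above and away from zero. By \eqref{eq:split}, $\sum_sR_s(\infty)=1$. The Markov property therefore yields
\begin{equation}\label{eq:one}
\sum_sR_s(u)\,U_s(I(u),H(u))=1\quad\text{a.s.}
\end{equation}
Let $\cG^{s,k}$, $B^{s,k}$ and $L^{s,k}$ be given by \eqref{eq:G} and \eqref{eq:inter} with $\ell_i=\ell_i^s(k,\cdot)$ and $V=V(k,\cdot)$, where $V(k,z):=\sum_{i\notin z}\lambda_i(k,z)$. Choose $b$ so that Lemma~\ref{lem:inter} applies to all of these and to all $U_s(k,\cdot)$. Then $h_s(k,\cdot):=\Theta^{-1}U_s(k,\cdot)$ takes values in $[1/(2b),2b]$. Conditioning on the first jump of $(I,H)$ gives $\sum_lq_{kl}U_s(l,\cdot)+\cG^{s,k}U_s(k,\cdot)=0$. Multiplying by $\Theta^{-1}$, we obtain
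\begin{equation}\label{eq:harmonic}
\sum_lq_{kl}h_s(l,\cdot)+B^{s,k}h_s(k,\cdot)=0.
\end{equation}

The new chain has states $(k,s,\alpha)$, so that $J=(s,\alpha)$. Its initial law is $p_k\Theta(\emptyset,\alpha)h_s(k,\alpha)$, which has mass one by \eqref{eq:one}. Its transitions are
\begin{align*}
(k,s,\alpha)&\to(l,s,\alpha)\quad\text{at rate }q_{kl}\,h_s(l,\alpha)/h_s(k,\alpha),\qquad l\ne k,\\
(k,s,\beta)&\to(k,s,\alpha)\quad\text{at rate }B^{s,k}(\beta,\alpha)\,h_s(k,\alpha)/h_s(k,\beta),\qquad\alpha\ne\beta.
\end{align*}
By \eqref{eq:harmonic}, the total rate of leaving $(k,s,\alpha)$ is $-q_{kk}-B^{s,k}(\alpha,\alpha)$. We take the minimal chain with these rates, and set
\[
\tilde\lambda_i(k,s,\alpha,z):=a_i(\alpha)\,\ell_i^s(k,z).
\]

Fix a path of regime and defaults on $[0,u]$ that has finitely many jumps and ends at $(k,z)$. Let $\pi_u$ be its density in the original model. Let $\rho_u(s,\alpha)$ be its joint density with $\{J(u)=(s,\alpha)\}$ in the new model. We claim that
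\begin{equation}\label{eq:rho}
\rho_u(s,\alpha)=\pi_u\,R_s(u)\,\Theta(z,\alpha)\,h_s(k,\alpha).
\end{equation}
This holds at time zero. At a switch from $k$ to $l$, both sides are multiplied by $q_{kl}h_s(l,\alpha)/h_s(k,\alpha)$. At the default of $i$, both are multiplied by $a_i(\alpha)\ell_i^s(k,z)$, by \eqref{eq:shift}. Between jumps, $\dot\pi_u=(q_{kk}-V(k,z))\pi_u$ and
\[
\dot\rho_u(s,\alpha)=\sum_\beta\rho_u(s,\beta)B^{s,k}(\beta,\alpha)\frac{h_s(k,\alpha)}{h_s(k,\beta)}+\big(q_{kk}-L^{s,k}(z,\alpha)\big)\rho_u(s,\alpha).
\]
By \eqref{eq:inter}, the right side of \eqref{eq:rho} solves this finite linear system, which proves the claim. Summing \eqref{eq:rho} over $(s,\alpha)$ and using \eqref{eq:one} gives $\pi_u$ for almost every path. The paths with finitely many jumps have total mass one in the original model. Hence the new chain does not explode, and the two laws agree on every $[0,u]$.
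\end{proof}

The investor of \cite{BLY} also observes the cumulative return $Y_i$ of each asset until its default. Before $\tau_i$, it satisfies
\begin{equation}\label{eq:returns}
dY_i(u)=\big(\mu_i(I(u))+\lambda_i(I(u),H(u))\big)\,du+\varsigma_i\,dW_i(u),
\end{equation}
where $\mu_i$ is bounded, $\varsigma_i>0$, and the Brownian motion $W$ is independent of $(I,H)$.

\begin{remark}
Keep the coefficients of \eqref{eq:returns} and replace $(I,H)$ by $(\tilde I,\tilde H)$. By Theorem~\ref{thm:markov}, the joint law of returns and defaults is unchanged. Every strategy based on these observations therefore has the same risk-sensitive value in both markets, although the default intensities follow different networks. In the new market, however, the expected return net of default losses is $\mu_i+\lambda_i-\tilde\lambda_i$, which in general depends on the default state.
\end{remark}

Such dependence is excluded in \cite{BLY}. Our last result shows that this restriction is enough to recover the directions from prices.

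\begin{proposition}\label{prop:prices}
Among the models satisfying \eqref{eq:bounds} and \eqref{eq:returns} with $p_k>0$ for all $k$, the law of the defaults and the stopped returns on $[0,T]$ determines $G_0$.
\end{proposition}

\begin{proof}
The quadratic variation of $Y_i$ determines $\varsigma_i$. For $j\ne i$, on the event $O_\eta:=\{\eta<\tau_j,\ \tau_j+\eta<\tau_i\wedge T\}$, consider the observable quantity
\[
D_\eta:=\eta^{-1}\big(Y_i(\tau_j+\eta)-2Y_i(\tau_j)+Y_i(\tau_j-\eta)\big).
\]
Given $(I,H)$, it is Gaussian with variance $2\varsigma_i^2/\eta$. Its conditional mean is bounded and tends to the jump of the drift in \eqref{eq:returns} at $\tau_j$. As $I$ does not jump at $\tau_j$, bounded convergence gives
\[
\lim_{\eta\downarrow0}\E\big[(D_\eta^2-2\varsigma_i^2/\eta)\one_{O_\eta}\big]
=\E\Big[\big(\lambda_i(I(\tau_j),H(\tau_j))-\lambda_i(I(\tau_j),H(\tau_j-))\big)^2\one_{\{\tau_j<\tau_i\wedge T\}}\Big].
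\]
For every $k$ and every $z$ containing neither $i$ nor $j$, the event $\{\tau_j<T,\ I(\tau_j)=k,\ H(\tau_j-)=z\}$ has positive probability. Hence the limit is positive if and only if $j\to i$ belongs to $G_0$.
\end{proof}

\appendix
\section{Proof of an auxiliary result}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
A \emph{box} is a product of intervals in one of the cubes of $\X$. For a seamless function $v$, let $\|v\|$ be the largest absolute value of its derivatives of orders $0,\ldots,n$ over all chambers. We first show that there is a signed measure $\mu$ on boxes such that
\begin{equation}\label{eq:boxes}
v(t)=\int\one_R(t)\,\mu(dR),\qquad \|\mu\|_{\rm TV}\le C_{n,T}\|v\|.
\end{equation}
It is enough to work on one cube $[0,T]^z$. For $y\subsetneq z$, $x<T$ and $t_y\in[0,x]^y$, let $v_{y,x}(t_y)$ be the right derivative in $x$ of $v(t_y,x,\ldots,x)$. On each closed chamber of $[0,x]^y$, this function is a sum of at most $n$ first derivatives of a single smooth piece of $v$. It is therefore smooth on each closed chamber, and so continuous on $[0,x]^y$. Integrating the derivative of $x\mapsto v((t_i\wedge x)_{i\in z})$ gives
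\[
v(t)=v(0)+\sum_{y\subsetneq z}\int_0^Tv_{y,x}(t_y)\prod_{i\in y}\one_{\{t_i\le x\}}\prod_{i\in z\setminus y}\one_{\{t_i>x\}}\,dx.
\]
Apply the same formula to $v_{y,x}$ on $[0,x]^y$, and continue. The number of variables falls at each step. After at most $n$ steps, $v$ is a finite sum of iterated integrals of indicators of boxes. Their coefficients are sums of derivatives of $v$ of order at most $n$, evaluated at points that depend only on the integration variables. This proves \eqref{eq:boxes}.

Next, let $R=\prod_{i\in y}J_i$ be a box in $[0,T]^y$ and let $\epsilon\in\{-1,1\}$. Choose signs $\epsilon_0$ and $(\epsilon_i)_{i\in y}$ uniformly among those with product $\epsilon$. Set
\[
\psi(z):=1+\tfrac12\epsilon_0\one_{\{z=y\}},\qquad
\phi_i:=1+\tfrac12\epsilon_i\one_{J_i}\ \ (i\in y),\qquad \phi_i:=1\ \ (i\notin y).
\]
The product of any nonempty proper subfamily of the signs has mean zero. Hence, for $t\in[0,T]^z$,
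\begin{equation}\label{eq:signs}
\E\Big[\psi(z)\prod_{i\in z}\phi_i(t_i)\Big]=1+\epsilon\,2^{-|y|-1}\one_R(t).
\end{equation}

Now take $v:=g^{1/q}-1$ for an integer $q$. As $\log g$ is seamless, $\|v\|=O(1/q)$. Fix $q$ so large that $\|\mu\|_{\rm TV}\le2^{-n-1}$ in \eqref{eq:boxes}. Draw a box from the subprobability measure $2^{|y|+1}|\mu|(dR)$, let $\epsilon$ be the value of $d\mu/d|\mu|$ at that box, and define $(\psi,\phi)$ as above. With the remaining probability, put $\psi=\phi_i=1$. By \eqref{eq:boxes} and \eqref{eq:signs}, the product has expectation $1+v=g^{1/q}$. Multiplying $q$ independent copies gives the representation of $g$. The resulting functions take values that are products of $q$ numbers from $\{\frac12,1,\frac32\}$, and each $\phi_i$ has at most $2q$ discontinuities.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} \textbf{71} 1491--1517.
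\bibitem{AGS} Azizpour, S., Giesecke, K. and Schwenkler, G. (2018). Exploring the sources of default clustering. \emph{J. Financ. Econ.} \textbf{129} 154--183.
\bibitem{BLY} Bo, L., Liao, H. and Yu, X. (2022). Risk-sensitive credit portfolio optimization under partial information and contagion risk. \emph{Ann. Appl. Probab.} \textbf{32} 2355--2399.
\bibitem{DF} Diaconis, P. and Fill, J. A. (1990). Strong stationary times via a new form of duality. \emph{Ann. Probab.} \textbf{18} 1483--1522.
\bibitem{DEHS} Duffie, D., Eckner, A., Horel, G. and Saita, L. (2009). Frailty correlated default. \emph{J. Finance} \textbf{64} 2089--2123.
\bibitem{Evans} Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Ann. Statist.} \textbf{46} 2623--2656.
\bibitem{Feller} Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Ann. Math. Statist.} \textbf{14} 389--400.
\bibitem{FR} Frey, R. and Runggaldier, W. (2010). Pricing credit derivatives under incomplete information: a nonlinear-filtering approach. \emph{Finance Stoch.} \textbf{14} 495--526.
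\bibitem{JY} Jarrow, R. A. and Yu, F. (2001). Counterparty risk and the pricing of defaultable securities. \emph{J. Finance} \textbf{56} 1765--1799.
\bibitem{JL} Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. Preprint, arXiv:2610.19428.
\bibitem{MH} Mogensen, S. W. and Hansen, N. R. (2020). Markov equivalence of marginalized local independence graphs. \emph{Ann. Statist.} \textbf{48} 539--559.
\bibitem{Mori} Mori, S. (2026). Identifiability of contagion components amid environmental fluctuations in aggregated default counts. Preprint, arXiv:2604.18118.
\bibitem{Pearl} Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. In \emph{Proc. 11th Conf. on Uncertainty in Artificial Intelligence} 435--443.
\bibitem{Rock} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton Univ. Press.
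\bibitem{RP} Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. \emph{Ann. Probab.} \textbf{9} 573--582.
\bibitem{Sch} Sch\"onbucher, P. J. (2003). Information-driven default contagion. Working paper, ETH Z\"urich.
\bibitem{ST} Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. \emph{Sociol. Methods Res.} \textbf{40} 211--239.
\bibitem{HC} \emph{When is a Hawkes process a Cox process?} (2026). Preprint, arXiv:2612.26908.
\end{thebibliography}

\end{document}
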